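# Sparse Latent Class Analysis with Weak Items: The Sample-Size Cost of Item-Level Pseudo-Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse latent class analysis seeks to learn, for each item, which latent classes share a response probability. Xu et al. (2026) select this pattern by applying an extended BIC (EBIC) to an item-level pseudo-likelihood, and prove consistency. We determine how many respondents this approach needs and how far a change of penalty can improve it. We fix the number of classes $K\ge4$ and the number of binary items $J\ge4\lfloor\log_2K\rfloor+8$, and keep the parameters away from the boundary. We assume that every two classes are separated by four parallel two-level items, of unknown identity, whose discrimination is comparable to that of the strongest item. We find the exact order of the minimax sample size $N^*$ in terms of the discrimination and the smallest gap between levels. Penalised marginal likelihood attains this order without knowing either quantity. For $K\ge8$, the EBIC refinement needs $\exp\{\Theta(N^*)\}$ respondents when the two quantities are small and comparable. Every label-invariant penalty chosen without reference to the data or to these quantities needs order $(N^*)^2$ respondents in the worst case, and a penalty of $\sqrt N$ per level attains this bound. For $4\le K\le7$, the best exponent is $7/4$ in place of $2$.

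## 1 Introduction

Latent class analysis (LCA; Lazarsfeld and Henry, 1968; Goodman, 1974) explains dependence among categorical responses by a small number of unobserved subgroups. The subgroups are easier to describe when many of them share a response probability on each item. Chen et al. (2017) estimated such sparse models by regularisation, and Bowers and Culpepper (2024) gave a Bayesian treatment with conditions for generic identifiability. Fang et al. (2019) showed that the equality pattern can be estimated consistently when three disjoint sets of two-level items each distinguish all classes.

Xu et al. (2026) recently proposed an inexpensive two-stage method. They fit the unrestricted model, freeze the posterior class probabilities, and merge classes item by item using the resulting pseudo-likelihood and an EBIC. Their Theorem 1 shows that the pattern is recovered as the sample size grows with the model held fixed. It does not say how large the sample must be, or whether the computational saving has a statistical cost.

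In this paper, we answer both questions for tests of fixed length in which unknown groups of parallel items separate the classes (Assumptions 1–3). Let $\Delta$ measure item discrimination, let $\delta$ be the smallest gap between levels, and put $L=\lfloor\log_2K\rfloor$. We first determine the minimax sample size $N^*(\Delta,\delta)$ up to constants. For $K\ge8$ and $\delta\asymp\Delta$, it has order $\Delta^{-2L-2}$, whereas the EBIC refinement needs $\exp\{\Theta(\Delta^{-2L-2})\}$ respondents. We then allow any label-invariant penalty that does not depend on the data or on $(\Delta,\delta)$. For $K\ge8$, the best guarantee available over all $(\Delta,\delta)$ has order exactly $(N^*)^2$.

The closest sample-size results concern other parameter spaces. Gordon et al. (2024) obtained upper and lower bounds with an exponent linear in $K$. They assume $2K-1$ items on each of which all classes differ, which excludes models with ties on every item. Moments of order $O(\log K)$ are known to suffice when the possible response probabilities are given in advance (Wigderson and Yehudayoff, 2016; Chen and Moitra, 2019). Here the levels are unknown. Balanov et al. (2026) express weak-signal estimation rates through the moment orders that identify a generic parameter globally and locally. We use the same principle, but must find the orders at tied parameters. The resulting rate for pattern recovery has three regimes, one of them quartic in $1/\delta$.

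The pseudo-likelihood is an item's contribution to the EM objective, on which Shimodaira (1994) and Ibrahim et al. (2008) also based selection criteria. It is classical that the curvature of this objective overstates the observed information (Louis, 1982). Our contribution is to find the worst-case size of this effect in the sparse models above, and to turn it into matching sample-size bounds.

Section 2 describes the procedures and states the results. Section 3 constructs the models behind the lower bounds, and Section 4 discusses the scope of the results. The remaining proofs are in the Appendix.

## 2 The Refinement Method and Its Limits

### 2.1 Sparse LCA

We observe $N$ independent response vectors $\mathbf Y_i\in\{0,1\}^J$ with distribution
$$p_\theta(\mathbf y)=\sum_{k=1}^K\nu_k\prod_{j=1}^J\beta_{jk}^{y_j}(1-\beta_{jk})^{1-y_j},\qquad\theta=(\boldsymbol\nu,\mathbf B).$$
The number of classes $K$ is known. Let $l(\theta)$ be the marginal log-likelihood, and let $\hat\theta$ be any global maximiser over the unrestricted $K$-class model.

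The distinct values among $\beta_{j1},\ldots,\beta_{jK}$ are the *levels* of item $j$, and $m_j$ is their number. They partition the classes into $m_j$ blocks. The *pattern* of $\theta$ is the list of these $J$ partitions, up to one common relabelling of the classes.

### 2.2 Selection Procedures

**Item-level pseudo-likelihood.** Let $\hat\gamma_{ik}$ be the posterior class probabilities under $\hat\theta$, and define
$$Q_j(\boldsymbol\beta_j)=\sum_{i,k}\hat\gamma_{ik}\{Y_{ij}\log\beta_{jk}+(1-Y_{ij})\log(1-\beta_{jk})\}.$$
The deviance of a partition $\mathcal C$ of the classes is
$$D_j(\mathcal C)=2Q_j(\hat{\boldsymbol\beta}_j)-2\max\{Q_j(\boldsymbol\beta_j):\boldsymbol\beta_j\text{ is constant on each block of }\mathcal C\}.$$

**Stepwise search.** Xu et al. (2026) sort the classes by $\hat\beta_{jk}$ and start from the partition into singletons. They repeatedly merge the two adjacent blocks that give the smallest deviance. This yields one *candidate* for each number of blocks. Ties may be broken arbitrarily.

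**Penalty.** The *refinement with penalty $f$* selects the candidate that minimises $D_j(\mathcal C)+f(\mathcal C)$. We allow $f$ to be any nonrandom function of the multiset of block sizes, and it may depend on $N$, $J$ and $K$. This covers penalties on the number of levels or on the number of unequal pairs. When $f(\mathcal C)=a|\mathcal C|$ with $a\ge0$, we speak of a penalty of $a$ per level. The EBIC takes $a=\log N+2\log\rho$ for a constant $\rho\ge1$.

**Marginal likelihood.** For comparison, consider the criterion
$$-2l(\theta)+a\sum_jm_j(\theta).\tag{1}$$
To *minimise (1)* over a set of models means to report the pattern of any member whose value is within $1$ of the infimum.

**Example 1.** A two-class model illustrates the difficulty. Take equal class proportions, three items with probabilities $(0.4,0.6)$, and a fourth with $(0.5,0.5)$. The score for $\beta_{41}-\beta_{42}$ is orthogonal to the other scores. Its variance is $E(2\gamma-1)^2\approx0.111$, where $\gamma$ is the true posterior probability of class 1. The deviance of the correct partition for item 4 therefore has a limit law of about $8.98\chi_1^2$. With $\rho=20$, the EBIC penalty reaches the 95th percentile of this law only at $N\approx2\times10^{12}$. This calculation is not used in the proofs.

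### 2.3 Theoretical Results

Fix $K\ge4$, $L=\lfloor\log_2K\rfloor$, $J\ge4L+8$, $0<\varepsilon\le1/(2K)$ and an error probability $0<\alpha\le1/4$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on these quantities and may change between occurrences. Throughout,
$$0<\Delta\le1/2,\qquad0<\delta\le\Delta/16,\qquad\lambda=\Delta^{-2L-2}.$$

**Assumption 1.** For all $j$ and $k$, $\nu_k\ge\varepsilon$ and $\varepsilon\le\beta_{jk}\le1-\varepsilon$.

**Assumption 2.** The response probabilities of each item lie in an interval of length $\Delta$. Every two classes are separated by an *anchor group*: four two-level items that induce the same partition, each with a gap of at least $\varepsilon\Delta$.

**Assumption 3.** Distinct levels of an item differ by at least $\delta$.

The anchor items, their levels and their partitions are unknown. The other items may have any number of levels. Write $\mathcal A(\Delta)$ for the models satisfying Assumptions 1–2, and $\mathcal A(\Delta,\delta)$ for those satisfying all three. Put $\mathcal A=\bigcup_\Delta\mathcal A(\Delta)$. The estimator $\hat\theta$ is root-$N$ consistent on $\mathcal A$, by (10) below. Thus the consistency theorem of Xu et al. (2026) applies to every model considered here.

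A method *succeeds* on $\mathcal A(\Delta,\delta)$ at sample size $N$ if, under every model in this class, it returns the pattern with probability at least $1-\alpha$. Let $N^*(\Delta,\delta)$ be the smallest $N$ at which some method succeeds.

**Theorem 1 (minimax sample size).** *We have $N^*(\Delta,\delta)\asymp\omega^{-2}$, where*
$$\omega=\min\{\delta\Delta^L,\ \max(\delta\Delta^{L+1},\delta^2\Delta^2)\}.$$
*Minimising (1) over $\mathcal A$ succeeds on $\mathcal A(\Delta,\delta)$ whenever $C\le a\le cN\omega^2$. Minimising it over all $K$-class models succeeds whenever $C\le a\le cN\min(\Delta^{4L+2},\delta^2\Delta^{2L+2})$.*

Explicitly,
$$N^*\asymp\begin{cases}\delta^{-2}\Delta^{-2L},&\delta\ge\Delta^{L-2},\\ \delta^{-4}\Delta^{-4},&\Delta^{L-1}\le\delta\le\Delta^{L-2},\\ \delta^{-2}\Delta^{-2L-2},&\delta\le\Delta^{L-1}.\end{cases}$$
A single procedure, with a constant penalty, attains this order for all $(\Delta,\delta)$. With the BIC penalty, it needs $O(N^*\log N^*)$ respondents. Even a search that ignores Assumptions 1–2 needs only polynomially many. The pseudo-likelihood requires a different range of penalties.

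**Theorem 2 (range of successful penalties).** *There is a constant $C_0$ such that the following holds for $N\ge C_0\lambda^2$ and the refinement with penalty $a$ per level.*

1. *It succeeds on $\mathcal A(\Delta,\delta)$ if $C\lambda\le a\le cN\delta^2$.*
2. *It succeeds on $\mathcal A(\Delta,\delta)$ only if $c\lambda\le a\le CN\delta^2$.*
3. *If $a<c\lambda$, it fails with probability at least $1-\alpha$ under the model $\theta^\circ\in\mathcal A(\Delta,\Delta/16)$ of Section 3.*

Let $N_{\rm EBIC}(\Delta,\delta)$ be the smallest sample size from which the EBIC refinement always succeeds on $\mathcal A(\Delta,\delta)$. Put $q=1$ if $K\ge8$, and $q=3/4$ if $4\le K\le7$.

**Theorem 3 (cost of the pseudo-likelihood).**

1. *Fix $\rho\ge1$ and let $\delta=\Delta/16$. For all sufficiently small $\Delta$,*
$$\exp\{c(N^*)^q\}\le N_{\rm EBIC}\le\exp\{C(N^*)^q\}.$$
2. *For every $N\ge C$ and every penalty $f$, there are $(\Delta,\delta)$ with*
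$$N\ge c\,N^*(\Delta,\delta)^{1+q}$$
*and a model in $\mathcal A(\Delta,\delta)$ under which the refinement fails with probability at least $1-\alpha$.*
3. *The refinement with penalty $N^{q/(1+q)}$ per level succeeds on every $\mathcal A(\Delta,\delta)$ once $N\ge C\,N^*(\Delta,\delta)^{1+q}$.*

For example, with eight classes and $\delta=\Delta/16$, order $\Delta^{-8}$ respondents are necessary and sufficient, while the EBIC refinement needs $\exp\{\Theta(\Delta^{-8})\}$. Parts 2 and 3 show that, for $K\ge8$, changing the penalty can reduce the loss from exponential to quadratic, and no further. A penalty much smaller than $\sqrt N$ splits true ties when the items are weak. A much larger one merges nearby distinct levels when the items are strong.

## 3 Least Favourable Models

Label the classes by $K$ distinct vectors $\sigma\in\{-1,1\}^{L+1}$, including all $2^L$ vectors with $\sigma_{L+1}=1$. Call these $2^L$ classes the *core*. Define $\psi=\sigma_2\cdots\sigma_L$ on the core and $\psi=0$ elsewhere. Write $\beta_{j\sigma}=1/2+\Delta z_{j\sigma}/4$. Then
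$$p_\theta(\mathbf y)=2^{-J}\sum_{S\subseteq\{1,\ldots,J\}}(\Delta/2)^{|S|}\mu_S\prod_{j\in S}(2y_j-1),\qquad\mu_S=\sum_\sigma\nu_\sigma\prod_{j\in S}z_{j\sigma}.\tag{2}$$

**The base model.** In $\theta^\circ$, all class proportions equal $1/K$. For $i=1,\ldots,L+1$, the items $4i-3,\ldots,4i$ form group $i$ and have $z_{j\sigma}=\sigma_i$. The remaining items, of which there are at least four, have $z_{j\sigma}=0$. Let $\mathcal C^\circ$ be the partition by the sign of $\sigma_1$.

**A nearly invisible perturbation.** For $|s|\le1/2$, put $R=\sqrt{1+s^2}$. Obtain $\theta(s)$ from $\theta^\circ$ by setting, on the core only,
$$\nu_\sigma=\frac{1-s\psi\sigma_1/R}{K},\qquad z_{j\sigma}=R\sigma_1+s\psi\quad(j=1,\ldots,4).$$

**Two hard pairs.** With $s=8\delta/\Delta$, define three further models.

- The model $\theta^1$ is $\theta^\circ$ with $z_{J\sigma}=s\sigma_1\psi$.
- The model $\theta^2$ is $\theta^\circ$ with the last four items changed to $z=\sigma_1-s\psi$ on the core and $z=R\sigma_1$ elsewhere.
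- The model $\theta^3$ is $\theta(s)$ with the last four items changed to $z=R\sigma_1$.

The first four items anchor $\sigma_1$ in $\theta^2$, and the last four do so in $\theta^3$. The difficulty in this pair is to decide which group has exactly two levels.

**Lemma 1.** *The models $\theta^\circ,\theta^1,\theta^2,\theta^3$ belong to $\mathcal A(\Delta,\delta)$. The patterns differ within each of the pairs $(\theta^\circ,\theta^1)$ and $(\theta^2,\theta^3)$, and*
$$\|p_{\theta^1}-p_{\theta^\circ}\|_1\le C\delta\Delta^L,\qquad\|p_{\theta^3}-p_{\theta^2}\|_1\le C(\delta\Delta^{L+1}+\delta^2\Delta^2).$$
*Moreover, for all $|s|\le1/2$,*
$$\|p_{\theta(s)}-p_{\theta^\circ}\|_1\le C(|s|\Delta^{L+2}+s^2\Delta^4).\tag{3}$$

*Proof.* All four models have $|z|\le2$ and $\nu_\sigma\ge1/(2K)$, and their anchor gaps are at least $\Delta/2$. Since $0\le R-1\le s/4$, distinct $z$-values of an item differ by at least $s/2$. This gives Assumptions 1–3. The number of levels differs for item $J$ in the first pair, and for item 1 in the second.

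In the first pair, $\mu_S$ can change only if $S$ contains item $J$ and meets each of the groups $1,\ldots,L$. The change is $O(s)$, so (2) gives a distance of $O(s\Delta^{L+1})$.

In the second pair, the classes outside the core contribute equally to both models. Within the core, fix $\sigma_2,\ldots,\sigma_L$ and put $\tau=s\psi$. The two corresponding classes have total mass $2/K$ in both models. Conditionally on these two classes, let $T$ be the common $z$-value of the first four items. The last four have value $T-\tau$ in both models.

Under $\theta^2$, $T$ is uniform on $\{-1,1\}$. Under $\theta^3$, we have $ET=0$ and $T^2=1+2\tau T$. Hence its moments are polynomials in $\tau$ that reduce to those under $\theta^2$ at $\tau=0$, with $ET^2=1$ and $ET^3=2\tau$.

Suppose that $S$ contains $u$ of the first four items and $v$ of the last four. The difference between the two values of $E\{T^u(T-\tau)^v\}$ is a polynomial $H(\tau)$ with $H(0)=0$. It vanishes if $u+v\le2$, and equals $2\tau$ if $u+v=3$. Multiply by the $z$-values of the other items in $S$ and sum over $\sigma_2,\ldots,\sigma_L$. The linear term of $H(s\psi)$ survives only if $u+v\ge3$ and $S$ meets each of the groups $2,\ldots,L$. This requires $|S|\ge L+2$. The other terms are $O(s^2)$ and require $|S|\ge4$.

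By (2), the distance is $O(|s|\Delta^{L+2}+s^2\Delta^4)$, as claimed. The same calculation with $v=0$ proves (3). ∎

## 4 Discussion

Consistency at each fixed model does not distinguish the pseudo-likelihood EBIC from the marginal-likelihood BIC. Under Assumptions 1–3 with weak items, their required sample sizes differ exponentially. The cause is the direction $\theta(s)$, along which the data carry very little information but the pseudo-likelihood keeps its usual curvature.

The results have three limitations. First, $J$ and $K$ are fixed and the constants depend on them. The theorems therefore do not conflict with good performance on long tests that classify respondents accurately. Second, Theorem 3(2) concerns penalties fixed in advance. It does not cover a penalty estimated from the observed information or tuned with knowledge of $\Delta$. Theorem 2 suggests that such a penalty should scale with the variance inflation. Third, minimising (1) is a statistical benchmark, and we make no claim that it is computationally efficient.

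The failure statements hold under explicit models, so they apply to every larger parameter space. The matching upper bounds use Assumption 2. We do not know the exact minimax order under the weaker three-set condition of Fang et al. (2019).

## Appendix: Proofs

### A. Stability of the Parameters

Fix $\theta\in\mathcal A(\Delta)$. Choose one anchor group for each partition that has one, and number these disjoint groups $1,\ldots,n$. Divide their items into four *forms*, each containing one item from every group.

Standardise the probabilities as $x_{jk}=(\beta_{jk}-b_j)/g_j$. For the items of group $i$, choose $b_j,g_j$ so that $x_{jk}=v_{ki}\in\{0,1\}$, with the same values for all four items. For other items, take $b_j=\beta_{j1}$ and $g_j=\Delta$. Then $\varepsilon\Delta\le|g_j|\le\Delta$ and $|x_{jk}|\le1$, and the class codes $\mathbf v_k\in\{0,1\}^n$ are distinct.

For another $K$-class model $\theta'$, define $x'_{jk}$ using the same $b_j,g_j$. Put
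$$\eta=\|p_{\theta'}-p_\theta\|_1,\qquad d=\max_{j,k}\max(|\nu'_k-\nu_k|,|x'_{jk}-x_{jk}|).$$
In particular, $|\beta'_{jk}-\beta_{jk}|\le\Delta d$.

For a multilinear polynomial $F$, write $\mathbb EF=\sum_k\nu_kF(\mathbf x_k)$ and $\mathbb E'F=\sum_k\nu'_kF(\mathbf x'_k)$. By local independence, these are the expectations of $F$ at the standardised responses $(Y_j-b_j)/g_j$. Thus, if $F$ has bounded coefficients,
$$|\mathbb E'F-\mathbb EF|\le C\eta\Delta^{-\deg F}.\tag{4}$$
This holds for any standardisation with $b_j\in[0,1]$ and $|g_j|\ge c\Delta$.

We use a standard interpolation fact (see Smolensky, 1997): every function on a nonempty $V\subseteq\{0,1\}^n$ agrees there with a multilinear polynomial of degree at most $\log_2|V|$. Indeed, if $2^{|S|}>|V|$, some binary pattern on $S$ is absent from $V$. Its indicator vanishes on $V$, which expresses the monomial on $S$ through monomials of lower degree.

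There are finitely many possible $V$, so the interpolants of point indicators have bounded coefficients. In particular, for each form $r$ there are polynomials $P_k^r$ in its items, of degree at most $L$, with $P_k^r(\mathbf x_l)=1\{k=l\}$.

**Lemma 2.** *If $d\le c$, then $d\le C\eta\Delta^{-L-2}$.*

*Proof.* Let $\Phi(\boldsymbol\nu,\mathbf X)$ list the multilinear moments of degree at most $L+2$. We show that its derivative at $\theta$ is injective. Suppose that it vanishes in a direction $(\dot\nu_k,\dot x_{jk})$.

Take an anchor item $j$ and two other items $j',j''$ in its group. Let $r$ be the form containing none of them, and define
$$G=x_j(1-x_{j'}-x_{j''})+x_{j'}x_{j''}.$$
At every true class, $G=0$, $\partial G/\partial x_j=\pm1$, and the other partial derivatives vanish. The derivative of $\mathbb E(GP_k^r)$ is therefore $\pm\nu_k\dot x_{jk}$. Hence $\dot x_{jk}=0$ for all anchor items. Next, $\mathbb EP_k^1$ gives $\dot\nu_k=0$. Finally, $\mathbb E(x_jP_k^1)$ gives $\dot x_{jk}=0$ for the other items.

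This argument applies on a compact set that does not depend on $\Delta$: there are finitely many anchor designs, $\nu_k\ge\varepsilon$, and $|x_{jk}|\le1$. The smallest singular value of the derivative is thus bounded below. By Taylor's theorem, the two values of $\Phi$ differ by at least $cd-Cd^2$. Comparison with (4) completes the proof. ∎

The next lemma combines Lemma 2 with the simultaneous diagonalisation of Leurgans et al. (1993), which Gordon et al. (2024) also use.

**Lemma 3.** *Let $\theta'$ be any $K$-class model with $\eta\le c\Delta^{2L+1}$. After relabelling its classes, $d\le C\eta\Delta^{-L-2}$.*

*Proof.* Put $t=\eta\Delta^{-2L-1}$ and $U_r=(P_k^r(\mathbf x'_l))_{k,l}$. For $r\ne r'$ and $j$ outside both forms, (4) gives
$$\begin{aligned}U_r\operatorname{diag}(\nu'_l)U_{r'}^\top&=\operatorname{diag}(\nu_k)+O(t),\\ U_r\operatorname{diag}(\nu'_lx'_{jl})U_{r'}^\top&=\operatorname{diag}(\nu_kx_{jk})+O(t).\end{aligned}\tag{5}$$
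The first matrix has a bounded inverse, so its three factors are invertible. Multiplying the second matrix by this inverse shows that, for every $j$ outside form 1,
$$M_j:=U_1\operatorname{diag}(x'_{jl})U_1^{-1}=\operatorname{diag}(x_{jk})+O(t).$$
Column $l$ of $U_1$ is a common eigenvector of these matrices. Let $k(l)$ index an entry of largest modulus in this column. Reading the eigenvalue equation at that entry gives $x'_{jl}=x_{j,k(l)}+O(t)$ for all $j$ outside form 1.

Now evaluate $P_k^2$ at the commuting matrices $M_j$ and take the trace. We obtain
$$1+O(t)=\sum_lP_k^2(\mathbf x'_l)=|\{l:k(l)=k\}|+O(t).$$
For small $t$, the map $l\mapsto k(l)$ is therefore a bijection. Relabel so that it is the identity. Then $U_2,U_3=I+O(t)$. Equation (5), with forms 2 and 3, bounds the errors in the class proportions and in form 1 by $O(t)$. Thus $d=O(t)$, and Lemma 2 applies. ∎

When $\theta'$ also has anchors, moments of lower degree suffice, even if its anchors are different items. The key step is that items parallel under $\theta$ must be nearly parallel under $\theta'$.

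**Lemma 4.** *Let $\theta'\in\mathcal A$ and $\eta\le c\Delta^{\max(L+1,4)}$. After relabelling the classes of $\theta'$,*
$$d\le C\min\{\eta\Delta^{-L-2},\ \eta\Delta^{-L-1}+\sqrt\eta\,\Delta^{-2}\}.$$

*Proof.* Suppose that $\theta'\in\mathcal A(\Delta')$. Under $\theta$, the largest absolute covariance between two different items lies in $[\varepsilon^3\Delta^2/2,\Delta^2/4]$. The same holds under $\theta'$ with $\Delta'$. Means and covariances differ by $O(\eta)$ between the models. Hence $\Delta'\asymp\Delta$, and all $x'_{jl}$ are bounded. Put $t=\eta\Delta^{-L-1}$ and $w=t+\sqrt\eta\,\Delta^{-2}$. Both are small.

Take two items $j,j'$ in one chosen anchor group of $\theta$. Some form of $\theta'$ contains neither. Let $P'_l$ be the polynomial in that form, standardised according to $\theta'$, that indicates class $l$ of $\theta'$. The polynomial $(x_j-x_{j'})P'_l$ has expectation zero under $\theta$, and expectation $\nu'_l(x'_{jl}-x'_{j'l})$ under $\theta'$. By (4),
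$$|x'_{jl}-x'_{j'l}|\le Ct.\tag{6}$$

We next locate the levels with a nonnegative polynomial, a classical device for mixtures (Lindsay, 1989). Number the items of the group $1,\ldots,4$, and let $F$ be the symmetrisation of $x_1x_2(1-x_3)(1-x_4)$. Then $\mathbb EF=0$. Let $\bar x_l$ be the mean of the four values $x'_{jl}$. By symmetry, the linear term in the expansion of $F$ about $(\bar x_l,\ldots,\bar x_l)$ vanishes. So (6) gives $F(\mathbf x'_l)=\bar x_l^2(1-\bar x_l)^2+O(t^2)$, and (4) yields
$$\sum_l\nu'_l\bar x_l^2(1-\bar x_l)^2\le C(\eta\Delta^{-4}+t^2).$$
Since $\nu'_l\ge\varepsilon$, the anchor coordinates of each class $l$ of $\theta'$ are within $O(w)$ of a code $\mathbf v'_l\in\{0,1\}^n$.

The two models have at most $2K$ codes in total. Interpolate the indicator of $\mathbf v_k$ on this set, using form 1 and degree at most $L+1$. By (4),
$$\sum_{l:\mathbf v'_l=\mathbf v_k}\nu'_l=\nu_k+O(w)>0.$$
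All $K$ true codes therefore occur in $\theta'$, each exactly once. After relabelling, the class proportions and anchor coordinates differ by $O(w)$. Applying (4) to $x_jP_k^1$ gives the same bound for every other item. Thus $d\le Cw$, and Lemma 2 supplies the other bound. ∎

### B. Proof of Theorem 1

**Lower bound.** We use Le Cam's two-point method. One of the pairs in Lemma 1 has $\ell_1$ distance at most $C\omega$. All its cell probabilities are at least $4^{-J}$, so its Kullback–Leibler divergence is at most $C\omega^2$. If $N\le c\omega^{-2}$, Pinsker's inequality bounds the total variation distance between the two sample distributions by $1/4$. The two error probabilities of any method then sum to at least $3/4>2\alpha$.

**Upper bound.** Let $\hat p$ be the empirical distribution and $\theta$ the true model. Put $M=2^{J+1}/\alpha$, and define the event
$$\mathcal E=\Big\{\sum_{\mathbf y}\frac{(\hat p(\mathbf y)-p_\theta(\mathbf y))^2}{p_\theta(\mathbf y)}\le\frac MN\Big\}.\tag{7}$$
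The sum has mean $(2^J-1)/N$, so $P(\mathcal E)\ge1-\alpha/2$. On $\mathcal E$, we have $\mathrm{KL}(\hat p\|p_\theta)\le M/N$. The selected model $\theta'$ therefore satisfies
$$2N\,\mathrm{KL}(\hat p\|p_{\theta'})+a\sum_jm_j(\theta')\le2M+1+a\sum_jm_j(\theta).\tag{8}$$
Take $a\ge2M+2$. Pinsker's inequality then gives $\eta\le C\sqrt{a/N}$.

Suppose that the search is over $\mathcal A$ and $a\le cN\omega^2$. Then $\eta\le c'\omega$, where $c'$ can be made as small as required. Since $\omega\le\Delta^{\max(L+1,4)}$, Lemma 4 gives
$$\max_{j,k}|\beta'_{jk}-\beta_{jk}|\le C\min\{\eta\Delta^{-L-1},\ \eta\Delta^{-L}+\sqrt\eta\,\Delta^{-1}\}<\delta/2.\tag{9}$$
For the last inequality, use the first term if $\eta\le c'\delta\Delta^{L+1}$. Otherwise $\eta\le c'\min(\delta\Delta^L,\delta^2\Delta^2)$, and the second term applies.

By (9), each item partition of $\theta'$ refines the true one. A strict refinement would contradict (8), because $a>2M+1$. Hence the patterns agree.

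For the search over all $K$-class models, the stated condition gives $\eta\le c'\min(\Delta^{2L+1},\delta\Delta^{L+1})$. Lemma 3 bounds the error by less than $\delta/2$, and the same argument applies. ∎

### C. The First-Stage Estimate and the Stepwise Search

In this section, $\theta\in\mathcal A(\Delta)$ and $N\ge C_0\lambda^2$, with $C_0$ sufficiently large. The other constants do not depend on $C_0$.

On $\mathcal E$, we have $\mathrm{KL}(\hat p\|p_{\hat\theta})\le M/N$, so $\|p_{\hat\theta}-p_\theta\|_1\le CN^{-1/2}$. Lemma 3 applies to $\theta'=\hat\theta$. After relabelling,
$$d\le CN^{-1/2}\Delta^{-L-2},\qquad\max_{j,k}|\hat\beta_{jk}-\beta_{jk}|\le C\sqrt{\lambda/N}.\tag{10}$$
In particular, $\hat\nu_k\ge\varepsilon/2$ and $\hat\beta_{jk}\in[\varepsilon/2,1-\varepsilon/2]$. The likelihood equations give $\sum_i\hat\gamma_{ik}=N\hat\nu_k$ and $\sum_i\hat\gamma_{ik}Y_{ij}=N\hat\nu_k\hat\beta_{jk}$. Consequently,
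$$D_j(\mathcal C)=2N\sum_k\hat\nu_k\,\mathrm{kl}(\hat\beta_{jk},\bar\beta_{jk}),$$
where $\mathrm{kl}$ is the Bernoulli divergence and $\bar\beta_{jk}$ is the $\hat\nu$-weighted mean over the block containing $k$. Since $2(u-v)^2\le\mathrm{kl}(u,v)\le(u-v)^2/\{v(1-v)\}$, it follows that
$$D_j(\mathcal C)\asymp N\max\{(\hat\beta_{jk}-\hat\beta_{jl})^2:k,l\text{ share a block of }\mathcal C\}.\tag{11}$$

**Lemma 5.** *On $\mathcal E$, suppose that the estimates for item $j$ differ by at most $r$ within blocks of $\mathcal C$, and by at least $r'>Cr$ between blocks. Then $\mathcal C$ is a candidate and $D_j(\mathcal C)\le CNr^2$. Every candidate with fewer blocks has deviance at least $cNr'^2$.*

*Proof.* The blocks of $\mathcal C$ are intervals in the sorted order. By (11), every partition refining $\mathcal C$ has deviance at most $CNr^2$. Every other partition has deviance at least $cNr'^2$, which is larger. While the current partition strictly refines $\mathcal C$, some adjacent merge still refines $\mathcal C$, so the search chooses such a merge. It therefore reaches $\mathcal C$. ∎

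The next lemma shows that the error in (10) is attained between two tied classes.

**Lemma 6.** *Under $\theta^\circ$, with probability at least $1-\alpha$, the two-block candidate for item 1 is $\mathcal C^\circ$ and $D_1(\mathcal C^\circ)\ge c\lambda$.*

*Proof.* The first assertion holds on $\mathcal E$ by (10) and Lemma 5, because $\sqrt{\lambda/N}\le\Delta/\sqrt{C_0}$. For the second, we linearise the estimator uniformly in $\Delta$.

*Coordinates.* Use $\vartheta=(\nu_\sigma,\nu_\sigma z_{j\sigma})$, subject to $\sum_\sigma\nu_\sigma=1$. On a fixed neighbourhood of $\vartheta^\circ$, distance in these coordinates is comparable to $d$. The moments $\mu_S$ with $|S|\le1$ are linear in $\vartheta$. By (2), the second derivatives of $\vartheta\mapsto p_\vartheta$ are therefore $O(\Delta^2)$.

Write $p^\circ=p_{\theta^\circ}$ and $\langle u,v\rangle=\sum_{\mathbf y}u(\mathbf y)v(\mathbf y)/p^\circ(\mathbf y)$. The associated norm $\|\cdot\|$ is equivalent to the $\ell_1$ norm, since $p^\circ\ge4^{-J}$. Let $A$ and $\hat A$ be the derivatives of $p_\vartheta$ at $\vartheta^\circ$ and $\hat\vartheta$. Letting $\theta'\to\theta^\circ$ in Lemma 2 gives $|h|\le C\Delta^{-L-2}\|Ah\|$ for every tangent direction $h$.

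*Linearisation.* Work on $\mathcal E$, and put $e=\hat p-p^\circ$ and $\hat h=\hat\vartheta-\vartheta^\circ$. By (10), $|\hat h|\le CN^{-1/2}\Delta^{-L-2}$. Hence
$$\|p_{\hat\theta}-p^\circ-A\hat h\|\le C\Delta^2|\hat h|^2\le C\lambda/N,$$
$$\|\hat Ah-Ah\|\le C\Delta^2|\hat h||h|\le C\lambda N^{-1/2}\|Ah\|.$$
The likelihood equations state that, for every $h$,
$$\sum_{\mathbf y}\frac{\{\hat p(\mathbf y)-p_{\hat\theta}(\mathbf y)\}(\hat Ah)(\mathbf y)}{p_{\hat\theta}(\mathbf y)}=0.$$
Here $\hat p-p_{\hat\theta}$ and $p_{\hat\theta}-p^\circ$ are both $O(N^{-1/2})$. Substituting the two preceding bounds gives
$$|\langle e-A\hat h,Ah\rangle|\le C(\lambda/N)\|Ah\|\quad\text{for every }h.\tag{12}$$

*A contrast with large variance.* Choose core classes $\sigma,\sigma'$ with $\sigma_1=\sigma'_1$, $\psi(\sigma)=1$ and $\psi(\sigma')=-1$. The contrast $\zeta=z_{1\sigma}-z_{1\sigma'}$ vanishes at $\theta^\circ$. Since $A$ is injective, the derivative of $\zeta$ there has the form $h\mapsto\langle g,Ah\rangle$ for some $g$ in the range of $A$.

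Along $\theta(s)$ we have $\zeta=2s$. By (3), the tangent $v$ of this curve at $s=0$ satisfies $\|Av\|\le C\Delta^{L+2}$. The Cauchy–Schwarz inequality gives $\|g\|\ge c\Delta^{-L-2}$, and so $|\hat h|^2\le C\|g\|\lambda/N$. Taylor's theorem and (12) now yield
$$\hat\zeta=\langle g,A\hat h\rangle+O(|\hat h|^2)=\frac{\|g\|}{\sqrt N}\{W+O(\lambda/\sqrt N)\},$$
where
$$W=\frac1{\sqrt N}\sum_{i=1}^N\frac{g(\mathbf Y_i)}{\|g\|\,p^\circ(\mathbf Y_i)}.$$

*Conclusion.* The summands of $W$ are independent, with mean zero, variance one and absolute value at most $2^J$. For large $C_0$, the Berry–Esseen theorem gives $P(|W|\le\alpha/4)\le\alpha/2$, and the remainder $O(\lambda/\sqrt N)$ is at most $\alpha/8$. On $\mathcal E\cap\{|W|>\alpha/4\}$, which has probability at least $1-\alpha$, we obtain
$$|\hat\beta_{1\sigma}-\hat\beta_{1\sigma'}|=\Delta|\hat\zeta|/4\ge c\sqrt{\lambda/N}.$$
These two classes share a block of $\mathcal C^\circ$, so (11) completes the proof. ∎

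### D. Proof of Theorem 2

**Part 1.** Work on $\mathcal E$. The condition $C\lambda\le a\le cN\delta^2$ makes $\sqrt{\lambda/N}$ a sufficiently small multiple of $\delta$. By (10), Lemma 5 applies to each true item partition, with $r=O(\sqrt{\lambda/N})$ and $r'=\delta/2$.

The true partition is thus a candidate, and its deviance is $O(\lambda)$. For suitable constants in the condition, this deviance is less than $a$, so the true partition beats every candidate with more blocks. Candidates with fewer blocks have deviance at least a constant multiple of $N\delta^2$. This exceeds $Ka$, so they also lose.

**Part 3.** The singleton partition has deviance zero. If $a$ is less than a sufficiently small multiple of $\lambda$, Lemma 6 gives $D_1(\mathcal C^\circ)>(K-2)a$ with probability at least $1-\alpha$. The singleton partition then beats the only two-block candidate. The selected number of levels for item 1 is wrong.

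**Part 2.** The lower bound on $a$ follows from part 3. For the upper bound, consider $\theta^1$. Its last item is nonconstant and has range $4\delta$. By (10) and (11), the one-block partition has deviance at most $C(N\delta^2+\lambda)$ on $\mathcal E$. It is selected if $a$ exceeds this value. Success therefore requires $a\le C(N\delta^2+\lambda)$.

It remains to show that success implies $\lambda\le CN\delta^2$. If $\delta\ge\Delta^{L+1}$, this follows from $N\ge C_0\lambda^2$. Otherwise $\omega=\delta\Delta^{L+1}$, and it follows from the lower bound in Theorem 1. ∎

### E. Proof of Theorem 3

Theorem 1 gives
$$N^*(\Delta,\Delta/16)\asymp\lambda^{1/q},\qquad N^*(1/2,\delta)\asymp\delta^{-2},\qquad N^*(\Delta,\delta)\ge c\max(\lambda^{1/q},\delta^{-2}).\tag{13}$$

**Part 1.** By Theorem 2(3), the EBIC refinement fails under $\theta^\circ$, with probability at least $1-\alpha$, throughout the range
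$$C_0\lambda^2\le N<\rho^{-2}e^{c\lambda}.$$
For small $\Delta$, this range contains an integer larger than $e^{c\lambda/2}$.

Conversely, let $N\ge e^{C\lambda}$. Then $N\ge C_0\lambda^2$, $a\ge C\lambda$ and $\delta^{-2}=O(\log N)$. For small $\Delta$, we thus also have $a=\log N+2\log\rho\le cN\delta^2$. Theorem 2(1) gives success. Both bounds now follow from (13).

**Part 2.** Put $u=N^{q/(1+q)}\le\sqrt N$, and let $b=f(\text{singletons})-f(\mathcal C^\circ)$. Choose $\Delta_1$ so that $\Delta_1^{-2L-2}=u/\sqrt{C_0}$. For large $N$, we have $\Delta_1\le1/2$, and Lemma 6 applies to $\theta^\circ$ with $\Delta=\Delta_1$. With probability at least $1-\alpha$, the two-block candidate for item 1 is $\mathcal C^\circ$ and its deviance is at least $c_1u$, for a constant $c_1>0$.

If $b<c_1u$, the singleton partition beats this candidate, and the refinement fails. By (13), $N^*(\Delta_1,\Delta_1/16)\asymp N^{1/(1+q)}$, as required.

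Suppose instead that $b\ge c_1u$. Take $\Delta_2=1/2$ and $\delta_2=c_2\sqrt{u/N}$, with $c_2$ a small constant. Number the classes $k=1,\ldots,K$. In the base model with $\Delta=\Delta_2$, replace the last item by
$$\beta_{Jk}=1/2+\sigma_1(k)/8+k\delta_2.$$
For large $N$, this model belongs to $\mathcal A(1/2,\delta_2)$, and item $J$ has $K$ levels. On $\mathcal E$, its estimates differ by $O(\delta_2+N^{-1/2})$ within blocks of $\mathcal C^\circ$, and by at least $1/8$ between blocks. By Lemma 5, $\mathcal C^\circ$ is a candidate, and
$$D_J(\mathcal C^\circ)\le C(c_2^2u+1)<c_1u\le b$$
for small $c_2$ and large $N$. It beats the true singleton partition, so the refinement fails. Again (13) gives $N^*(1/2,\delta_2)\asymp N^{1/(1+q)}$.

**Part 3.** Let $a=N^{q/(1+q)}$ and $N\ge C(N^*)^{1+q}$, with $C$ sufficiently large. By the last inequality in (13), both $a/\lambda$ and $N\delta^2/a$ exceed any prescribed constant. Also $N\ge a^2\ge C_0\lambda^2$. Theorem 2(1) applies. ∎
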